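# Characterizing the Nearest Correlation Matrix—A Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

How can one tell that a correlation matrix is the nearest one to a given real symmetric matrix? Higham answered this question for two weighted Frobenius norms by means of the calculus of normal cones. We give a short proof of his characterization, valid for every norm induced by an inner product. The proof adds a rank-1 matrix to the solution, rescales to unit diagonal, and differentiates once. It uses no separation, duality or Lagrange multiplier theorem. We also deduce Higham's bound on the rank of the solution, for a diagonal weight matrix and data with diagonal elements at least 1, and the convergence of his alternating projections method.

**Key words.** correlation matrix, nearness problem, weighted Frobenius norm, optimality condition, diagonal scaling

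**AMS subject classifications.** 65F30, 90C22

## 1 Introduction

Correlation matrices are the real symmetric matrices that are positive semidefinite and have ones on the diagonal. An estimate of such a matrix assembled from incomplete data, such as stock returns with missing observations, may have negative eigenvalues. Higham [9] studied how to repair a symmetric estimate $A\in\mathbb{R}^{n\times n}$ by solving

$$\min\{\,\|A-X\| : X \text{ is a correlation matrix}\,\}. \tag{1.1}$$

The feasible set is compact and nonempty, so a solution exists. The norms in [9] are

$$\|E\|_W=\|W^{1/2}EW^{1/2}\|_F,\qquad \|E\|_H=\|H\circ E\|_F,$$

where $W$ is symmetric positive definite, $H$ is symmetric with positive elements, and $\circ$ is the elementwise product. On symmetric matrices both have the form

$$\|E\|^2=\operatorname{trace}(E\,L(E)), \tag{1.2}$$

with $L(E)=WEW$ and $L(E)=H\circ H\circ E$, respectively. We allow $L$ to be any linear operator on the symmetric matrices that is self-adjoint and positive definite for the trace inner product. We write $Y\ge0$ when $Y$ is symmetric positive semidefinite.

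The main theorem of [9] is its Theorem 2.4. It says that a correlation matrix $X$ solves (1.1) precisely when $L(X-A)$ is the sum of a diagonal matrix and a positive semidefinite matrix whose range lies in $\operatorname{null}(X)$. Related characterizations were given earlier by Laurent and Poljak [13] and by Johnson, Kroschel and Wolkowicz [11]. The difficulty is to show that such a splitting exists, and the proofs known to us follow one of two routes.

The first route is convex duality. Higham computes the normal cones of the two constraint sets and combines them by the sum rule [17, Cor. 23.8.1]; see [15] for a recent account of normal cones in nearness problems. One can instead invoke strong duality [6, Prop. 1], use the Karush–Kuhn–Tucker theorem under Slater's condition [2, Lem. 3.1], or solve a dual problem [14], [16]. These derivations can be brief, but the splitting is supplied by a general existence theorem.

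The second route, which is the closest to ours, is the factorization $X=YY^T$ of Burer and Monteiro [5]. Journée, Bach, Absil and Sepulchre [12, Sec. 3] obtain explicit multipliers from the first order Lagrange conditions for $Y$. They then obtain semidefiniteness from the second order conditions at a rank-deficient $Y$; see also [2], [3]. Applied to $Y=[X^{1/2}\ \ 0]$, their argument yields the splitting.

We use the same multipliers as these authors, and our perturbation is theirs, rewritten in terms of $X$. The contribution is that in this form a single first derivative is enough: the factorization, the tangent spaces, the Hessian and both sets of Lagrange conditions drop out. Two other ideas have precedents. Homer and Peinado [10] removed the diagonal constraint by normalization, and Barnett and Croke [1] used an explicit rank-1 perturbation to prove the optimality conditions for quantum measurements. None of the cited results is assumed below.

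Section 2 proves the characterization and deduces the rank bound. Section 3 applies the characterization to testing a candidate solution and to the alternating projections method, and Section 4 concludes.

## 2 Theory

Let $X$ be a correlation matrix, and define

$$G=L(X-A),\qquad \mu_i=\sum_j g_{ij}x_{ij},\qquad M=G-\operatorname{diag}(\mu_i). \tag{2.1}$$

The matrices $G$ and $M$ are symmetric. Since $x_{ii}=1$,

$$\operatorname{trace}(MX)=\sum_{i,j}g_{ij}x_{ij}-\sum_i\mu_i=0. \tag{2.2}$$

Expanding the square in (1.2) gives, for every symmetric $Z$,

$$\|Z-A\|^2-\|X-A\|^2=2\operatorname{trace}(G(Z-X))+\|Z-X\|^2. \tag{2.3}$$

**Lemma 2.1** *If $X$ solves* (1.1) *then $M\ge0$.*

**Proof.** Fix $v\in\mathbb{R}^n$. For $t\ge0$, rescale $X+tvv^T$ to have unit diagonal:

$$z_{ij}(t)=\frac{x_{ij}+tv_iv_j}{\sqrt{(1+tv_i^2)(1+tv_j^2)}}. \tag{2.4}$$

A diagonal congruence preserves semidefiniteness, so $Z(t)$ is a correlation matrix. Moreover,

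$$Z(0)=X,\qquad z_{ij}'(0)=v_iv_j-\tfrac12x_{ij}(v_i^2+v_j^2).$$

The function $\frac12\|Z(t)-A\|^2$ is smallest at $t=0$, so its right derivative there is nonnegative. By (2.3) and the symmetry of $G$ and $X$, this derivative is

$$\sum_{i,j}g_{ij}z_{ij}'(0)=v^TGv-\sum_i\mu_iv_i^2=v^TMv. \qquad ∎$$

The characterization now follows by diagonalizing $M$.

**Theorem 2.2** (Higham [9, Thm. 2.4], for the $W$- and $H$-norms) *Let $A$ be symmetric and let the norm be given by* (1.2). *A correlation matrix $X$ solves* (1.1) *if and only if*

$$X=A+L^{-1}\big(VDV^T+\operatorname{diag}(\theta_i)\big) \tag{2.5}$$

*for some $V\in\mathbb{R}^{n\times p}$ whose columns are an orthonormal basis of $\operatorname{null}(X)$, some $D=\operatorname{diag}(d_k)\ge0$, and some real $\theta_i$. The solution is unique.*

**Proof.** Equation (2.5) says that $G=VDV^T+\operatorname{diag}(\theta_i)$, where $VDV^T=0$ if $p=0$.

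Let $X$ solve (1.1). By Lemma 2.1, $M=\sum_{k=1}^r d_kq_kq_k^T$ with orthonormal $q_k$ and $d_k>0$. By (2.2), $\sum_k d_k\,q_k^TXq_k=0$. Since $X\ge0$, each $q_k^TXq_k$ vanishes, and hence $Xq_k=0$. Extend the $q_k$ to an orthonormal basis $V=[q_1,\dots,q_p]$ of $\operatorname{null}(X)$, and put $d_k=0$ for $k>r$. Then $M=VDV^T$, which is (2.5) with $\theta_i=\mu_i$.

Conversely, let (2.5) hold and let $Z$ be any correlation matrix. Since $Z-X$ has zero diagonal and $XV=0$,

$$\operatorname{trace}(G(Z-X))=\operatorname{trace}(DV^TZV)\ge0.$$

By (2.3), $\|Z-A\|>\|X-A\|$ unless $Z=X$. ∎

This completes the proof of the main theorem. Higham's two formulas are the cases $L^{-1}(E)=W^{-1}EW^{-1}$ and $L^{-1}(E)=E\circ(h_{ij}^{-2})$.

The multipliers are unique. Indeed (2.5) gives $GX=\operatorname{diag}(\theta_i)X$, and comparing diagonals shows that $\theta_i=\mu_i$. Thus at the solution $M=VDV^T$ and $MX=0$.

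The rank bound in [9, Thm. 2.5] follows by counting dimensions.

**Theorem 2.3** *Let $X$ solve* (1.1) *in the $W$-norm, where $W=\operatorname{diag}(w_i)$, and suppose that $a_{ii}\ge1$ for all $i$. Then every $\theta_i$ in* (2.5) *is nonpositive. If $A$ has $s$ nonpositive eigenvalues then $\operatorname{rank}(X)\le n-s$.*

**Proof.** We have $W(X-A)W=M+\operatorname{diag}(\theta_i)$, so $\theta_i=w_i^2(1-a_{ii})-m_{ii}\le0$.

Let $u$ be a nonzero vector in $\operatorname{range}(X)$ and put $y=Wu$. Then $Mu=0$. Also $u^Ty>0$, so $y\notin\operatorname{null}(X)$. Hence

$$y^TAy=y^TXy-\sum_i\theta_iu_i^2>0.$$

Thus $A$ is positive definite on $W\operatorname{range}(X)$, a subspace of dimension $\operatorname{rank}(X)$. This subspace intersects trivially the $s$-dimensional span of the eigenvectors of $A$ with nonpositive eigenvalues, so $\operatorname{rank}(X)+s\le n$. ∎

## 3 Computation

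### 3.1 Testing a Candidate

In (2.5) the basis $V$ cannot in general be fixed in advance, because it must diagonalize $M$ on $\operatorname{null}(X)$. The following form of the condition, familiar from [2], [12], avoids choosing a basis.

**Corollary 3.1** *A correlation matrix $X$ solves* (1.1) *if and only if the matrix $M$ in* (2.1) *is positive semidefinite.*

**Proof.** Necessity is Lemma 2.1. The derivation of (2.5) in Theorem 2.2 used only $M\ge0$ and (2.2), and (2.5) implies optimality. ∎

As an illustration, take the example of [9, Sec. 2]. Here $W=I$, $e=[1\ 1\ 1]^T$, $A=ee^T-e_1e_3^T-e_3e_1^T$, and the candidate is $X=ee^T$. Then $\mu=[1\ 0\ 1]^T$ and $M=-(e_1-e_3)(e_1-e_3)^T$, so $X$ is not the solution. For small $t>0$, formula (2.4) with $v=e_1-e_3$ gives a nearer correlation matrix.

### 3.2 Alternating Projections Method

Let $P_S$ and $P_U$ be the nearest point maps, in the norm (1.2), onto the positive semidefinite matrices and onto the symmetric matrices with unit diagonal. After Dykstra's correction is eliminated, Algorithm 3.3 of [9] reads

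$$R_1=A,\qquad X_k=P_S(R_k),\qquad Y_k=P_U(X_k),\qquad R_{k+1}=R_k+Y_k-X_k. \tag{3.1}$$

Its convergence is obtained in [9] from general theorems of Boyle and Dykstra [4] and Han [8]. Malick [14] identified the iteration as a dual gradient method. Given Theorem 2.2, the standard argument for such methods, as used for Uzawa's method in [7], applies directly. We include it for completeness.

**Theorem 3.2** *Let $X$ solve* (1.1) *and let the $\theta_i$ be as in* (2.5). *Then the iterates* (3.1) *satisfy*

$$\sum_{k\ge1}\|Y_k-X\|^2\le\sum_{k\ge1}\|X_k-X\|^2\le\|L^{-1}(\operatorname{diag}(\theta_i))\|^2.$$

*In particular, $X_k\to X$ and $Y_k\to X$.*

**Proof.** We use the inner product $\langle E,F\rangle=\operatorname{trace}(E\,L(F))$. The orthogonal complement of the symmetric matrices with zero diagonal is $N=\{L^{-1}(\Delta):\Delta\text{ diagonal}\}$. Let $\Pi$ be the orthogonal projector onto $N$, and put $F_k=X_k-X$. Then $Y_k=X_k-\Pi F_k$, so $Y_k-X=F_k-\Pi F_k$. This gives the first inequality.

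Now put

$$R=A+L^{-1}(\operatorname{diag}(\theta_i))=X-L^{-1}(M),\qquad E_k=R_k-R.$$

Since $E_1=-L^{-1}(\operatorname{diag}(\theta_i))$ and $E_{k+1}=E_k-\Pi F_k$, every $E_k$ lies in $N$. We have

$$\langle R_k-X_k,F_k\rangle\ge0,\qquad \langle X-R,F_k\rangle=\operatorname{trace}(MX_k)\ge0.$$

The first relation holds because moving from $X_k$ towards $X$ preserves semidefiniteness, and so cannot reduce the distance to $R_k$. The second follows from (2.2), $M\ge0$ and $X_k\ge0$. Adding them gives $\langle E_k,F_k\rangle\ge\|F_k\|^2$. Therefore

$$\|E_{k+1}\|^2=\|E_k\|^2-2\langle E_k,F_k\rangle+\|\Pi F_k\|^2\le\|E_k\|^2-\|F_k\|^2,$$

and summing over $k$ gives the second inequality. ∎

## 4 Concluding Remarks

The curve (2.4) has a statistical meaning. It is the correlation matrix obtained when one new independent factor, of variance $t$ and with loadings $v_i$, is added to standardized variables with correlation matrix $X$. Theorem 2.2 thus says that $X$ is the nearest correlation matrix exactly when no added factor improves the fit to first order.

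The argument depends on the fact that the unit diagonal can be restored by a congruence. It does not give a duality theorem for general semidefinite programs.
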